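# A Short Proof for Hierarchical Shortest Paths with Regular Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Slutsky, Yershov, Wongpiromsarn, and Frazzoli showed that an iterated form of Dijkstra's algorithm finds the optimal root-to-goal paths in a finite graph weighted by a lexicographic product of regular cost monoids. The running time is polynomial when monoid operations and comparisons take constant time. We give a shorter proof, based on one observation: over a regular cost monoid, a concatenation of two paths lies on an optimal path exactly when each of the two does. The same observation allows one of the two runs of Dijkstra's algorithm in each iteration to be replaced by a linear-time traversal.

## 1 Introduction

A motion planner often has to balance objectives of unequal rank, such as keeping clear of other road users and arriving early. Rulebooks [2] express these priorities. When the priorities are totally ordered, planning on a graph becomes a shortest path problem with lexicographically ordered vector costs. Each coordinate may accumulate in its own way: travel times are added, while violations of a safety margin may be combined by taking the maximum.

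Dijkstra's algorithm [3] handles a single coordinate whose values form a cost monoid [4]. The essential axiom is isotonicity (see also [9]), and a lexicographic product can lose it. Slutsky, Yershov, Wongpiromsarn, and Frazzoli [8] overcame this difficulty for products of *regular* cost monoids. They characterized regularity algebraically, showed that the product is again regular, and computed the subgraph formed by the optimal paths, one coordinate at a time. Later work includes approximate search for additive costs with partially ordered priorities [7]. We know of no other proof of the results of [8] for general regular costs.

The argument in [8] has several separate parts. Lemma 1 there gives a local test for an edge to lie on an optimal path. Lemma 2 obtains the algebraic characterization by choosing an optimal path with a longest prescribed prefix, splicing it with a second optimal path, and reaching a contradiction in each of two cases. Lemmas 3 and 4 treat products of two and of many factors. Proposition 2 then establishes the algorithm by reference to a similar argument.

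Our contribution is to apply the local test to paths of every length. The paths that pass it, which we call tight, obey a splitting rule: a concatenation is tight if and only if both parts are. The proof compares four products whose order is known in advance, so it needs no extremal choice and no case distinction. The rule gives the edge test and the sufficiency of the algebraic condition together. It also identifies exactly which paths survive an iteration, so that no preliminary theory of products is needed.

The definitions, the iterated algorithm, the algebraic condition, and the graph showing its necessity all come from [8]. For additive costs, Corollary 1 below is a form of the classical description of shortest paths by tight edges [1]. Minimizing one coordinate after another is the standard method of lexicographic optimization [5]. The four-product comparison is akin to the proof that the maximizers of a quasisupermodular function form a sublattice [6]. The only outside result we use is the correctness of Dijkstra's algorithm over a single cost monoid, which [8] also uses.

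Section 2 fixes the terminology. Section 3 proves the splitting rule, and Section 4 relates it to regularity. The main theorem is proved in Section 5. Section 6 shows how to do without the backward run of Dijkstra's algorithm.

## 2 Shortest Paths with Algebraic Costs

**Definition 1.** A **monoid with an order** is a monoid $(S,*,\mathbf 1)$ carrying a total order $\le$. It is a **cost monoid** if $\mathbf 1$ is its least element and $*$ is **isotone**, that is, nondecreasing in each argument. A **multicost** is a product $S_1\times\dots\times S_n$ of cost monoids, multiplied coordinatewise and ordered lexicographically.

The basic cost monoids are $\mathbf R_+=(\mathbb R^{\ge0},+)$ and $\mathbf R_{\max}=(\mathbb R^{\ge0},\max)$. As in [8], a multiplication or a comparison in a cost monoid counts as one step.

Throughout, $\mathcal G=(V,E)$ is a finite directed graph with $E\subseteq V\times V$, a root $v_r$, a goal $v_g$, and a weight $w:E\to S$. Paths may repeat vertices and may be empty. The **cost** $w(p)$ of a path is the product of its edge weights, taken in order, and an empty path costs $\mathbf 1$. We specify a subgraph by its edges, disregarding isolated vertices.

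**Definition 2.** A **route** is a path from $v_r$ to $v_g$. It is **optimal** if no route costs less. The **optimal subgraph** $\mathcal{OG}$ consists of the edges of the optimal routes.

Over a cost monoid, Dijkstra's algorithm computes the least cost $v.come$ of a path from $v_r$ to $v$, for every vertex $v$ reachable from $v_r$ [4].¹ In particular, these minima exist. Its simplest implementation takes $O(|V|^2)$ steps. Reversing the edges and the order of multiplication, we obtain in the same way the least cost $v.go$ of a path from $v$ to $v_g$. Each value is left undefined when there is no such path. Note that $v_r.come=v_g.go=\mathbf 1$.

*Example 1.* Dijkstra's algorithm can fail over the multicost $\mathbf R_{\max}\times\mathbf R_+$. Give the edges $(v_r,v)$ and $(v,v_g)$ weight $(1,1)$, and the edges $(v_r,x)$ and $(x,v)$ weight $(0,1)$. The algorithm reaches $v$ through $x$ at cost $(0,2)$ and returns a route of cost $(1,3)$. The direct route costs $(1,2)$.

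> ¹ The usual proof applies. Every label is the cost of a path. Suppose that the settled labels are correct and that $v$ is about to be settled. Any path from $v_r$ to $v$ has a first unsettled vertex $y$. The label of $v$ is at most that of $y$. By isotonicity, the label of $y$ is at most the cost of the path up to $y$. This is at most the cost of the whole path, because $\mathbf 1$ is least.

## 3 Tight Paths

In this section $S$ is a cost monoid such that, for all $a,b,c,d\in S$,
$$
a*c=a*d=b*c\quad\Longrightarrow\quad b*d\le a*c. \tag{R}
$$
We assume that $\mathcal G$ has a route, and write $m=v_g.come$ for the optimal cost.

**Definition 3.** A path $q$ from $u$ to $v$ is **tight** if $u.come$ and $v.go$ are defined and
$$
u.come*w(q)*v.go=m .
$$

The left side is the cost of the cheapest route containing $q$, by isotonicity. Thus a path is tight when it is a segment of an optimal route.

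**Lemma 1 (Splitting Rule).** *A concatenation $qq'$ is tight if and only if both $q$ and $q'$ are tight.*

*Proof.* Let $q$ lead from $u$ to $v$, and $q'$ from $v$ to $u'$. If either side of the equivalence holds, then $u.come$ and $u'.go$ are defined, and hence so are
$$
a=v.come,\qquad b=u.come*w(q),\qquad c=v.go,\qquad d=w(q')*u'.go .
$$
The paths $q$, $q'$, and $qq'$ are tight precisely when $b*c$, $a*d$, and $b*d$, respectively, equal $m$. By minimality $a\le b$ and $c\le d$, while $a*c$ is the cost of a route. Therefore
$$
m\ \le\ a*c\ \le\ \begin{Bmatrix} b*c\\ a*d\end{Bmatrix}\ \le\ b*d . \tag{1}
$$
If $b*d=m$, every term of (1) equals $m$. If $b*c=a*d=m$, then (1) gives $a*c=m$, and (R) gives $b*d\le m$, so that $b*d=m$. □

**Corollary 1.** *A route is optimal if and only if all its edges are tight.*

*Proof.* Since $v_r.come=v_g.go=\mathbf 1$, a route is optimal exactly when it is tight. Split it into edges using Lemma 1. An empty route costs $\mathbf 1$ and is always optimal. □

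## 4 Regular Cost Monoids

**Definition 4.** A monoid with an order $S$ is **regular** if, in every $S$-weighted graph that has an optimal route, all routes contained in $\mathcal{OG}$ are optimal. A multicost is called regular if each of its factors is regular.

**Lemma 2 (Algebraic Form of Regularity).** *A cost monoid is regular if and only if it satisfies* (R).

*Proof.* Assume (R). By Corollary 1, the edges of $\mathcal{OG}$ are tight, and so every route made of them is optimal.

For the converse we use the graph from [8]. Suppose that $a*c=a*d=b*c<b*d$. Join $v_r$ to a vertex $v$ by two branches of costs $a$ and $b$, and join $v$ to $v_g$ by two branches of costs $c$ and $d$. Each branch has two edges, the second of weight $\mathbf 1$. The three optimal routes cover the graph, but the fourth route is not optimal. □

*Example 2.* Both basic monoids satisfy (R). In $\mathbf R_+$, the equality $a+c=b+c$ forces $a=b$, so $b+d=a+d=a+c$. In $\mathbf R_{\max}$, the premise of (R) bounds both $b$ and $d$ by $\max(a,c)$.

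## 5 Iterated Algorithm for Regular Multicosts

Let $w_i$ be the $i$th coordinate of the weight. The following is Algorithm 2 of [8], with its subroutine written out. In line 5, an edge is discarded if one of the two labels is undefined.

**Algorithm 1:** Iterated Dijkstra propagation

**Data:** A graph $\mathcal G$ weighted by a regular multicost $S_1\times\dots\times S_n$.
**Result:** The optimal subgraph $\mathcal{OG}$.

```
1  G_0 = G
2  for i = 1, ..., n do
3      compute come and go in G_{i-1} for the weight w_i
4      if v_g.come is undefined then return the empty subgraph
5      G_i = the edges e = (u,v) of G_{i-1} with
                 u.come * w_i(e) * v.go = v_g.come
6  return G_n
```

**Theorem 1 ([8]).** *Let $\mathcal G$ be weighted by $S=S_1\times\dots\times S_n$, where each $S_i$ is a regular cost monoid or, equivalently, a cost monoid satisfying* (R). *Algorithm 1 returns $\mathcal{OG}$, and the routes contained in $\mathcal{OG}$ are exactly the optimal routes. In particular, $S$ is a regular monoid with an order. The algorithm makes at most $2n$ runs of Dijkstra's algorithm and takes $O(n|V|^2)$ steps.*

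*Proof.* If there is no route, the output and $\mathcal{OG}$ are both empty. Otherwise, let $P_i$ be the set of routes of $\mathcal G_i$. Line 5 keeps the edges of $\mathcal G_{i-1}$ that are tight for $w_i$, so Corollary 1 says that
$$
P_i=\{\,p\in P_{i-1} : p\text{ minimizes } w_i\text{ over }P_{i-1}\,\}. \tag{2}
$$
These sets are nonempty, and by the definition of the lexicographic order $P_n$ is the set of optimal routes of $\mathcal G$. Every edge of $\mathcal G_n$ was tight in the last iteration, so it lies on a member of $P_n$. Hence $\mathcal G_n=\mathcal{OG}$.

Each iteration consists of two runs of Dijkstra's algorithm and one pass over the edges, which gives the time bound. □

A single optimal route can now be read off by a breadth-first search in $\mathcal G_n$.

*Remark 1.* The same reasoning gives the wider form of [8, Lemma 4], where the factors are regular monoids with an order but need not be cost monoids. Take $\mathcal G_i$ to be the optimal subgraph of $\mathcal G_{i-1}$ for $w_i$. An optimal route of $\mathcal G$ attains each successive minimum, so (2) holds by Definition 4. Thus $P_n$ is the set of optimal routes. It contains every route of $\mathcal{OG}$, because $\mathcal{OG}\subseteq\mathcal G_n$.

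## 6 One Run of Dijkstra's Algorithm per Coordinate

Lemma 1 shows that an edge can be tested against any tight path from its end to the goal. It is not necessary to find the cheapest one, so the backward search may visit the vertices in any order.

**Algorithm 2:** Optimal subgraph by backward traversal

**Data:** A graph $\mathcal G$ weighted by a regular cost monoid.
**Result:** The optimal subgraph $\mathcal{OG}$.

```
1  compute come; if v_g.come is undefined then return the empty subgraph
2  v_g.rest = 1;  Q = {v_g}
3  while Q is not empty do
4      remove any vertex v from Q
5      for each edge e = (u,v) with u.come defined do
6          if u.come * w(e) * v.rest = v_g.come then
7              keep e
8              if u.rest is undefined then
9                  u.rest = w(e) * v.rest;  add u to Q
10 return the kept edges
```

**Proposition 1.** *Over a regular cost monoid, Algorithm 2 returns $\mathcal{OG}$ using one run of Dijkstra's algorithm and $O(|V|+|E|)$ further steps. Substituting it for lines 3–5 of Algorithm 1 lowers the number of runs in Theorem 1 to $n$.*

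*Proof.* Assume that there is a route. We claim that each label $v.rest$ is the cost of a tight path $s_v$ from $v$ to $v_g$. For $v_g$, take the empty path. Since $v_g.go=\mathbf 1$, line 6 asks whether $es_v$ is tight, so in line 9 we may take $s_u=es_v$.

By Lemma 1, the test in line 6 therefore succeeds exactly when $e$ is tight. So only edges of $\mathcal{OG}$ are kept. Conversely, all edges of an optimal route are tight. Following the route backwards from $v_g$, we see that each of its vertices is labelled and each of its edges is kept. The time bound holds because a vertex enters $Q$ at most once. □

## 7 Summary

Over a regular cost monoid, tightness of a path can be checked edge by edge, and the proof of this is the single comparison (1). It follows that each iteration of the algorithm of [8] retains exactly the routes that are best in the current coordinate. This proves both the correctness of the algorithm and the regularity of the product. The same comparison halves the number of runs of Dijkstra's algorithm, although the asymptotic bound stays the same.
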